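\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[rm]{titlesec}
\titlelabel{\thetitle.\enspace}
\titleformat*{\section}{\Large\itshape}
\titleformat*{\subsection}{\large\itshape}
\usepackage[title]{appendix}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Optimal Energy-Efficiency Adoption:\\
A Short Proof of the Britto--Oliveira--Kleinebrahm Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Britto, Oliveira and Kleinebrahm study an agent who consumes, trades a bond and a lognormal index fund, and chooses when to retrofit a dwelling. Income and the energy price are constant, borrowing against future income is allowed, and utility is Stone--Geary with risk aversion above one. Their main theorem gives the value function, the optimal controls, and a wealth threshold for the retrofit. This article gives a short, self-contained proof of that theorem. The budget constraint and two uses of the inequality of arithmetic and geometric means bound the utility of every strategy, and an explicit portfolio attains the bound. No dynamic programming equation, variational inequality, smooth pasting, or verification theorem is needed. Immediate and delayed adoption are covered by the same argument.
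\end{abstract}

\section{Introduction}
\label{sec:intro}

Why households put off energy-saving measures that seem to pay for themselves has been debated at least since \citet{Hausman1979}, usually under the heading of the energy-efficiency gap \citep{Jaffe1994}. \citet{BOK}, hereafter BOK, examine how much delay a fully rational household would choose. They add an irreversible, loan-financed retrofit to the consumption and portfolio problem of \citet{Merton1971}. Their main result, Theorem~2, says that the agent retrofits at once if the project pays for itself at subsistence demand, and otherwise as soon as wealth reaches an explicit threshold. Their analysis of welfare, subsidies, and diffusion rests on this theorem.

The proof in BOK has several stages. The problem after the retrofit is solved by dynamic programming and a verification theorem. The full problem is then written as a non-linear variational inequality, which a Legendre transform turns into a stopping problem. A general result on stopping regions settles one case, and a conjectured solution with smooth pasting settles the other. To complete this route, one must also verify that the candidate is the value function and that an admissible strategy attains it.

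The present article shortens the argument in three ways. First, it works with three powers of a single geometric Brownian motion, each the value of a fund with a constant payout rate. One application of It\^o's formula then supplies all the present values and the optimal portfolio. Second, a one-line inequality replaces the free-boundary problem. It applies to every stopping time and every regime, so the shape of the stopping region need not be guessed or checked. Third, the problem after the retrofit needs no separate treatment: Proposition~1 of BOK becomes a consequence of the theorem. The only stochastic tools are It\^o's formula and optional sampling. As a by-product, the social cost of the retrofit is obtained without the approximation used by BOK.

The closest earlier work concerns voluntary retirement. When the retrofit loses money at subsistence demand, the agent gives up a constant income stream in return for more utility from each unit of spending. After a shift of wealth, this is the infinite-horizon retirement problem of \citet{Farhi2007}; see also \citet{Dybvig2010, Dybvig2011} and \citet[Section~2.16]{Rogers2013}, whose method BOK follow. The reading of the decision as an American option, and the expression of optimal wealth through two powers of marginal utility, belong to this literature. The static budget constraint that we use is due to \citet{Karatzas1987} and \citet{Cox1989}, and was combined with stopping by \citet{Karatzas2000}. Like \citet{Jeon2021}, we treat the periods before and after stopping together and obtain the portfolio from It\^o's formula. Their proof, which allows general utility functions, constructs a solution of a variational inequality, checks growth and transversality conditions, and invokes a verification theorem. Recent work on richer models also proceeds by free-boundary analysis \citep{Gang2026}.

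We avoid that analysis by dominating the payoff with a power martingale. This idea is taken from \citet{Beibel1997}; see also \citet{Gerber1994}. The resulting trigger is the one of \citet{McDonald1986}. The ingredients are therefore classical, and the contribution is their combination into a complete elementary proof.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:solution} states the results. Section~\ref{sec:case} evaluates them for the calibration of BOK, and Section~\ref{sec:conclusion} closes with the limits of the method. The proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:match} matches our statement with the original one.

\section{The model}
\label{sec:model}

We keep the setting of BOK and most of their notation. As there, ``investment'' means the retrofit and ``allocation'' the portfolio choice.

\subsection{The agent's decision problem}

Let $B$ be a standard Brownian motion on a filtered probability space satisfying the usual conditions. A bond earns the rate $\mu_R>0$. An index fund follows a geometric Brownian motion driven by $B$, with drift $\mu_S>\mu_R$ and volatility $\sigma_S>0$. Put $\kappa:=(\mu_S-\mu_R)/\sigma_S$.

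The agent has constant income $Y$ and consumes a numeraire $x_t\ge\ul{x}$ and an energy service $s_t\ge\ul{s}$, where $\ul{x},\ul{s}>0$ are subsistence levels. A unit of the service costs $P/\eta_t$, with $P>0$ constant. The efficiency $\eta_t$ equals $\eta>0$ before the investment time $\tau$ and $\wt{\eta}>\eta$ from then on. Investing commits the agent to a perpetual loan payment $\rho K>0$. Human capital without and with the retrofit, and the difference between the two, are
\[
H:=\frac{Y-\ul{x}-P\ul{s}/\eta}{\mu_R}\ ,\qquad
\wt{H}:=\frac{Y-\rho K-\ul{x}-P\ul{s}/\wt{\eta}}{\mu_R}\ ,\qquad
\theta:=\wt{H}-H\ .
\]
Write $D_t:=(x_t-\ul{x})+(s_t-\ul{s})P/\eta_t$ for discretionary spending and $\alpha_t$ for the amount held in the index fund. Wealth starts at $W_0=w$ and obeys
\begin{equation}
\diff W_t=\big[\mu_R\big(W_t+H+\theta\ind{t\ge\tau}\big)-D_t\big]\diff t
+\sigma_S\alpha_t(\kappa\diff t+\diff B_t)\ .
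\label{eq:wealth}
\end{equation}

A strategy $(\alpha,x,s,\tau)$ is \emph{admissible} if $\tau$ is a stopping time with values in $[0,\infty]$, the controls are progressively measurable with $\alpha^2+D$ locally integrable, and $W$ is bounded below by a constant, which may depend on the strategy. This class contains the one used by BOK. The optimum found below respects their tighter borrowing limits,
\begin{equation}
W_t+H>0\quad(t<\tau)\ ,\qquad W_t+\wt{H}>0\quad(t\ge\tau)\ ,
\label{eq:limits}
\end{equation}
so it is also optimal under these limits.

Given $\wh{\delta}>0$, $\beta\in(0,1)$, and $\gamma>1$, the payoff of a strategy is
\[
J:=\E\int_0^\infty\me^{-\wh{\delta}t}U(x_t,s_t)\diff t\ ,\qquad
U(x,s):=\frac{\big((x-\ul{x})^{1-\beta}(s-\ul{s})^\beta\big)^{1-\gamma}}{1-\gamma}\in[-\infty,0)\ .
\]
The value function $F(w)$ is the supremum of $J$ over admissible strategies. The \emph{terminal gain} $G(w)$ is the supremum over those with $\tau=0$.

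\subsection{Welfare implications}

Let $Q_t$ be the agent's optimal fuel use $s_t/\eta_t$ minus the optimal fuel use of an identical agent who can never invest. \emph{Backfire} means that $Q_t>0$ after the investment. The marginal social cost of fuel $\varpi_t$ is a geometric Brownian motion independent of $B$, with drift $\mu_\varpi$ and initial value $\pi>0$. For a social discount rate $\wh{\epsilon}$, the retrofit changes social cost by
\[
V_{\mathrm{sc}}:=\E\int_0^\infty\me^{-\wh{\epsilon}t}\varpi_tQ_t\diff t\ .
\]

\section{The solution}
\label{sec:solution}

\subsection{The agent's optimal strategies}

Put $q:=1-1/\gamma\in(0,1)$ and define the positive constants
\begin{gather*}
\varphi:=\frac{\wh{\delta}}{\gamma}+q\Big(\mu_R+\frac{\kappa^2}{2\gamma}\Big)\ ,\qquad
\Phi:=\varphi\left(\frac{(1-\beta)^{1-\beta}\beta^\beta}{(P/\eta)^\beta}\right)^{q}\ ,\\
\ell:=(\eta/\wt{\eta})^{\beta q}<1\ ,\qquad \Gamma:=\Phi/\ell\ ,\qquad g:=(1-\ell)/q\ .
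\end{gather*}
The state variable is the capital of a Merton investor who spends at rate $\varphi$,
\begin{equation}
\diff\zeta_t=(\mu_R-\varphi)\zeta_t\diff t+\frac{\kappa}{\gamma}\zeta_t(\kappa\diff t+\diff B_t)\ ,
\qquad\zeta_0=\zeta>0\ .
\label{eq:zeta}
\end{equation}
The concave quadratic
\[
\psi(k):=\mu_R-(\mu_R-\varphi)k-\frac{\kappa^2}{2\gamma^2}k(k-1)
\]
has $\psi(0)=\mu_R$, $\psi(1)=\varphi$, and $\psi(\gamma)=\wh{\delta}$. It therefore has exactly one positive root $n$, and $n>\gamma$.

The proof will show that the retrofit acts as a call option with payoff $g\zeta_\tau+\theta$. Its trigger and the matching wealth threshold are
\[
\zeta^*:=-\frac{n}{n-1}\,\frac{\theta}{g}\ ,\qquad
w^*:=\ell\zeta^*-\wt{H}=\Lambda\theta-H\ ,\qquad
\Lambda:=-1-\frac{n\ell}{(n-1)g}<0\ .
\]
For $\zeta>0$ put $b:=\max(\zeta,\zeta^*)$ and $A:=-(1-\ell)b-\theta$. The option value and the agent's wealth will be
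\begin{equation}
\Omega(\zeta):=(gb+\theta)(\zeta/b)^n\ ,\qquad
\omega(\zeta):=\zeta+A(\zeta/b)^n-H\ .
\label{eq:omega}
\end{equation}
If $\zeta\ge\zeta^*$, which is automatic for $\theta\ge0$, then $\omega(\zeta)=\ell\zeta-\wt{H}$. If $\zeta<\zeta^*$, then $b=\zeta^*$ and
\begin{equation}
A=\frac{n-\gamma}{\gamma(n-1)}\,|\theta|>0\ .
\label{eq:A}
\end{equation}
Hence $\omega$ is an increasing continuous bijection from $(0,\infty)$ onto $(-\max(H,\wt{H}),\infty)$. Finally, define $\wh{f}$ on $(0,\infty)$ by
\begin{equation}
\wh{f}(\wh{z}):=\wh{z}\,\big(\Omega(\zeta)-\zeta/q\big)\ ,\qquad\text{where}\quad\wh{z}=(\Phi\zeta)^{-\gamma}\ .
\label{eq:fhat}
\end{equation}

\begin{thm}[BOK, Theorem 2]
\label{thm:main}
Let $w>-\max(H,\wt{H})$ and $\zeta=\omega^{-1}(w)$. Then
\begin{equation}
F(w)=\min_{\wh{z}>0}\big[\wh{f}(\wh{z})+\wh{z}\,(w+H)\big]\ .
\label{eq:value}
\end{equation}
There is an optimal strategy that satisfies \eqref{eq:limits} and, from its investment time $\tau^*$ onwards, follows
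\begin{equation}
\alpha_t=\frac{\kappa}{\gamma\sigma_S}\wt{Z}_t\ ,\qquad
x_t=\ul{x}+(1-\beta)\varphi\wt{Z}_t\ ,\qquad
s_t=\ul{s}+\frac{\beta\varphi\wt{Z}_t}{P/\wt{\eta}}\ ,
\label{eq:post}
\end{equation}
where $\wt{Z}_t:=W_t+\wt{H}$. The rest of the strategy is as follows.
\begin{enumerate}
\item[(i)] If $\theta\ge0$ or $w\ge w^*$, then $\tau^*=0$ and
\[
F(w)=G(w)=\Gamma^{-\gamma}\frac{(w+\wt{H})^{1-\gamma}}{1-\gamma}\ .
\]
\item[(ii)] If $\theta<0$ and $w<w^*$, then $\tau^*=\inf\{t\ge0\mid W_t\ge w^*\}$. For $t<\tau^*$, wealth is $W_t=\omega(\zeta_t)$ and
\begin{equation}
\alpha_t=-\frac{\kappa}{\sigma_S}\frac{F'(W_t)}{F''(W_t)}\ ,\qquad
(x_t,s_t)=\operatorname*{arg\,max}_{x,s}\big[U(x,s)-F'(W_t)(x+sP/\eta)\big]\ .
\label{eq:pre}
\end{equation}
\end{enumerate}
\end{thm}

By \eqref{eq:omega}, a waiting agent borrows $H$ and holds two funds. The consumption fund $\zeta_t$ pays for all discretionary spending. The retrofit fund $A(\zeta_t/\zeta^*)^n$ pays out nothing and has $n$ times the risky share. At $\tau^*$ the consumption fund is scaled down by the factor $\ell$. The money released, together with the retrofit fund, covers the loss $|\theta|$ of human capital exactly.

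The theorem includes the range $-H<w\le-\wt{H}$, in which the agent cannot yet afford the retrofit and which BOK leave out. It also does not need their patience condition $\wh{\delta}<\mu_R+\kappa^2/2$. Under that condition $\log\zeta_t$ has positive drift, so $\tau^*$ is finite.

\subsection{Exact welfare results}

BOK evaluate social cost in the waiting region by replacing the optimal controls with those of an agent who never invests. In terms of $\zeta_t$ the true controls are just as simple, so this step can be dropped. Write $\mu_\zeta:=\mu_R-\varphi+\kappa^2/\gamma$ for the drift in \eqref{eq:zeta}, and put $\varrho:=\wh{\epsilon}-\mu_\varpi$ and $\Delta:=\ul{s}/\eta-\ul{s}/\wt{\eta}$.

\begin{cor}
\label{cor:welfare}
Let $w>-H$, $\zeta=\omega^{-1}(w)$, and $\varrho>\max(0,\mu_\zeta)$. Let $m$ be the positive root of $\tfrac12(\kappa/\gamma)^2m(m-1)+\mu_\zeta m=\varrho$. For the strategy of Theorem~\ref{thm:main},
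\begin{equation}
\frac{V_{\mathrm{sc}}}{\pi}
=\frac{\beta\varphi}{P(\varrho-\mu_\zeta)}\Big[(\theta+A)(\zeta/b)^m-A(\zeta/b)^n\Big]
-\frac{\Delta}{\varrho}(\zeta/b)^m\ .
\label{eq:vsc}
\end{equation}
If $\theta\le0$, then $Q_t<0$ for all $t$, and hence $V_{\mathrm{sc}}<0$.
\end{cor}

With immediate investment $b=\zeta$, and \eqref{eq:vsc} is the formula in Theorem~6(i) of BOK. In the waiting region the corollary shows that the sign they obtain under their approximation also holds in the exact model.

\section{Case study}
\label{sec:case}

For a German single-family home, BOK take $\mu_R=0.025$, $\mu_S=0.07$, $\sigma_S=0.2$, $\wh{\delta}=0.05$, $\gamma=4$, $\beta=0.007$, and $\wt{\eta}/\eta=5$, and find $\theta<0$. These values give
\[
\varphi\approx0.036\ ,\qquad \ell\approx0.9916\ ,\qquad n\approx9.60\ ,\qquad \Lambda\approx-99.7\ .
\]
The consumption fund holds about $28\%$ of its value in the index, and the retrofit fund about $270\%$. The retrofit fund is small, however. At the threshold it is worth $A\approx0.163\,|\theta|$, which is about $0.16\%$ of $w^*+H$. Discretionary spending before the investment falls short of its never-invest level by at most this fraction. This explains why the approximation of BOK works well in their example.

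\section{Conclusions \& outlook}
\label{sec:conclusion}

The adoption theorem of BOK follows from the budget constraint, two elementary inequalities, and a portfolio that makes all three tight. The argument depends on constant coefficients, on utility being homogeneous above subsistence, and on the freedom to borrow against income. Unhedgeable income or energy-price risk, or a binding credit limit, would break this structure, and we make no claim about those extensions.

\begin{appendices}
\numberwithin{equation}{section}

\section{Mathematical proofs}
\label{app:proofs}

Discounted quantities evaluated at $\tau$ are taken to be zero on $\{\tau=\infty\}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We price three funds, bound the payoff of every strategy, attain the bound, and read off the stated formulas. In parts (a) and (b), $\zeta>0$ is arbitrary and $\wh{z}=(\Phi\zeta)^{-\gamma}$.

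\medskip
\emph{(a) Three funds.} Solving \eqref{eq:zeta} expresses the state-price density as
\begin{equation}
M_t:=\me^{-(\mu_R+\kappa^2/2)t-\kappa B_t}=\me^{-\wh{\delta}t}(\zeta_t/\zeta)^{-\gamma}\ .
\label{eq:M}
\end{equation}
By It\^o's formula,
\begin{equation}
\diff\zeta_t^k=(\mu_R-\psi(k))\zeta_t^k\diff t+\frac{k\kappa}{\gamma}\zeta_t^k(\kappa\diff t+\diff B_t)\ .
\label{eq:fund}
\end{equation}
Thus $\zeta_t^k$ is a fund with payout rate $\psi(k)$, and $\me^{\psi(k)t}M_t\zeta_t^k$ is a driftless geometric Brownian motion. We use $k=0,1,n$, with payout rates $\mu_R,\varphi,0$. For every stopping time $\tau$,
\begin{align}
\E[M_\tau\zeta_\tau^k]&\le\zeta^k\ ,&&k=0,1,n\ ,\label{eq:super}\\
\E[M_\tau\zeta_\tau^k]&=\E\int_\tau^\infty\psi(k)M_t\zeta_t^k\diff t\ ,&&k=0,1\ .\label{eq:pv}
\end{align}
The first holds because $M_t\zeta_t^k$ is a positive supermartingale. For the second, integrate over $t$ the optional sampling identity
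$\E[\ind{\tau\le t}M_t\zeta_t^k]=\E[\ind{\tau\le t}\me^{-\psi(k)(t-\tau)}M_\tau\zeta_\tau^k]$.

\medskip
\emph{(b) The upper bound.} Fix an admissible strategy, and choose a constant $C\ge\max(H,\wt{H})$ with $W\ge-C$. By \eqref{eq:wealth} and the product rule,
\[
M_t(W_t+C)+\int_0^tM_u\big[D_u+\mu_R\big(C-H-\theta\ind{u\ge\tau}\big)\big]\diff u
\]
is a non-negative local martingale, so its mean is at most $w+C$. Drop the first term, let $t\to\infty$, and use \eqref{eq:pv} with $k=0$. This gives the budget constraint
\begin{equation}
\E\int_0^\infty M_tD_t\diff t\le w+H+\theta\,\E[M_\tau]\ .
\label{eq:budget}
\end{equation}

Next consider consumption. Put $\nu_t:=(\Phi\zeta_t)^{-\gamma}$, and let $L_t:=1$ for $t<\tau$ and $L_t:=\ell$ for $t\ge\tau$. Give the three numbers
\[
\frac{(1-\gamma)U(x_t,s_t)}{\nu_t}\ ,\qquad
\frac{x_t-\ul{x}}{1-\beta}\ ,\qquad
\frac{(s_t-\ul{s})P}{\beta\eta_t}
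\]
the weights $1/\gamma$, $q(1-\beta)$, and $q\beta$. Their arithmetic mean is $q(D_t-U(x_t,s_t)/\nu_t)$. In their geometric mean the controls cancel, leaving $\varphi L_t\zeta_t$. Hence
\begin{equation}
U(x_t,s_t)\le\nu_t\big(D_t-\varphi L_t\zeta_t/q\big)\ ,
\label{eq:cons}
\end{equation}
which is also true when $U=-\infty$. Equality holds exactly when
\begin{equation}
x_t=\ul{x}+(1-\beta)\varphi L_t\zeta_t\ ,\qquad
s_t=\ul{s}+\frac{\beta\varphi L_t\zeta_t}{P/\eta_t}\ ,
\label{eq:plan}
\end{equation}
and then $D_t=\varphi L_t\zeta_t$. By \eqref{eq:pv} with $k=1$,
\begin{equation}
\E\int_0^\infty M_t\,\varphi L_t\zeta_t\diff t=\zeta-(1-\ell)\,\E[M_\tau\zeta_\tau]\ .
\label{eq:cost}
\end{equation}
Now $\me^{-\wh{\delta}t}\nu_t=\wh{z}M_t$ by \eqref{eq:M}. Discounting and integrating \eqref{eq:cons}, and inserting \eqref{eq:budget} and \eqref{eq:cost}, we obtain
\begin{equation}
J\le\wh{z}\,\Big(w+H-\zeta/q+\E\big[M_\tau(g\zeta_\tau+\theta)\big]\Big)\ .
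\label{eq:lagrange}
\end{equation}

It remains to treat the timing. The inequality of the means also gives $u\le\frac1nu^n+\frac{n-1}{n}$ for $u\ge0$. Take $u=\zeta_\tau/b$ and recall that $\theta=-\frac{n-1}{n}g\zeta^*$:
\[
g\zeta_\tau+\theta\le\frac{gb}{n}\Big(\frac{\zeta_\tau}{b}\Big)^n+\frac{n-1}{n}\,g\,(b-\zeta^*)\ .
\]
Both coefficients on the right are non-negative, so \eqref{eq:super} with $k=n$ and $k=0$ yields
\begin{equation}
\E\big[M_\tau(g\zeta_\tau+\theta)\big]
\le\frac{gb}{n}\Big(\frac{\zeta}{b}\Big)^n+\frac{n-1}{n}\,g\,(b-\zeta^*)=\Omega(\zeta)\ .
\label{eq:timing}
\end{equation}
The last equality holds because $b$ is either $\zeta$ or $\zeta^*$. Therefore
\begin{equation}
J\le\wh{f}(\wh{z})+\wh{z}\,(w+H)\qquad\text{for every }\wh{z}>0\ .
\label{eq:bound}
\end{equation}

\medskip
\emph{(c) A strategy that attains the bound.} Now take $\zeta=\omega^{-1}(w)$. Invest at $\tau:=\inf\{t\ge0\mid\zeta_t\ge b\}$, so that $\zeta_\tau=b$ when $\tau$ is finite, and consume according to \eqref{eq:plan}. Set
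\begin{equation}
\begin{aligned}
W_t&=\zeta_t+A(\zeta_t/b)^n-H\ ,&\quad
\alpha_t&=\frac{\kappa}{\gamma\sigma_S}\big(\zeta_t+nA(\zeta_t/b)^n\big)\ ,&\quad&t<\tau\ ,\\
W_t&=\ell\zeta_t-\wt{H}\ ,&
\alpha_t&=\frac{\kappa}{\gamma\sigma_S}\,\ell\zeta_t\ ,&&t\ge\tau\ .
\end{aligned}
\label{eq:portfolio}
\end{equation}
By the definition of $A$, the two expressions for wealth agree at $\tau$. So $W$ is continuous with $W_0=\omega(\zeta)=w$, and \eqref{eq:fund} shows that it solves \eqref{eq:wealth}. If $\tau>0$ then $A>0$ by \eqref{eq:A}. Hence \eqref{eq:limits} holds and the strategy is admissible.

Since $n>\gamma$, \eqref{eq:M} shows that up to time $\tau$ the martingale $M_t\zeta_t^n$ is bounded by $\zeta^\gamma b^{n-\gamma}\me^{-\wh{\delta}t}$. Optional sampling at $\tau\wedge t$ and bounded convergence give
\begin{equation}
\E[M_\tau]=(\zeta/b)^n\ .
\label{eq:hit}
\end{equation}
Thus \eqref{eq:timing} is an equality. So is \eqref{eq:cons}, by construction. By \eqref{eq:cost} and \eqref{eq:hit}, equality in \eqref{eq:budget} is precisely the equation $\omega(\zeta)=w$. The strategy therefore attains \eqref{eq:bound} at $\wh{z}=(\Phi\zeta)^{-\gamma}$. It is optimal, and \eqref{eq:value} holds.

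\medskip
\emph{(d) The stated formulas.} From $\tau$ onwards $\wt{Z}_t=\ell\zeta_t$, so \eqref{eq:plan} and \eqref{eq:portfolio} give \eqref{eq:post}.

In case (i) we have $\zeta\ge\zeta^*$, so $\tau=0$ and $F(w)=G(w)$. Here $\ell\zeta=w+\wt{H}$, and the attained bound is $(\Phi\zeta)^{-\gamma}\ell\zeta(1-1/q)=\Gamma^{-\gamma}(\ell\zeta)^{1-\gamma}/(1-\gamma)$.

In case (ii) we have $\zeta<\zeta^*=b$ and $W_t=\omega(\zeta_t)$ up to $\tau$. So $\tau$ is the first time that wealth reaches $\omega(\zeta^*)=w^*$. Let $y(w):=(\Phi\,\omega^{-1}(w))^{-\gamma}$ be the minimiser in \eqref{eq:value} found in (c). For any two wealth levels, \eqref{eq:value} implies
\[
y(w')(w'-w)\le F(w')-F(w)\le y(w)(w'-w)\ .
\]
As $y$ is continuous, $F'=y$, that is, $F'(\omega(v))=(\Phi v)^{-\gamma}$ for $v>0$. Differentiating for $v<\zeta^*$ gives $-(F'/F'')(\omega(v))=v\,\omega'(v)/\gamma$, which turns the allocation in \eqref{eq:portfolio} into the one in \eqref{eq:pre}. Finally, $F'(W_t)=\nu_t$ before $\tau$, so the equality case of \eqref{eq:cons} is the maximiser in \eqref{eq:pre}.
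\end{proof}

The terminal gain $G$, the constants $\Gamma$ and $\wt{H}$, and the rule \eqref{eq:post} do not depend on $\eta$, while $\theta\ge0$ for small $\eta$. Case (i) therefore gives the formula for $G(w)$, and the optimality of \eqref{eq:post} among strategies with $\tau=0$, for every $w>-\wt{H}$. This is Proposition~1 of BOK. With $(\eta,H)$ in place of $(\wt{\eta},\wt{H})$, it also solves the problem of the agent who never invests.

\begin{proof}[Proof of Corollary~\ref{cor:welfare}]
Put $z:=w+H=\zeta+A(\zeta/b)^n$. The agent who never invests has discretionary spending $\varphi z\zeta_t/\zeta$, so \eqref{eq:plan} gives
\[
Q_t=\frac{\beta\varphi}{P}\Big(L_t-\frac{z}{\zeta}\Big)\zeta_t-\Delta\ind{t\ge\tau^*}\ .
\]
Suppose $\theta\le0$. In case (i), $\tau^*=0$ and $\ell\zeta=z+\theta\le z$. In case (ii), $L_t\le1<z/\zeta$. Either way $Q_t<0$.

For general $\theta$, the argument for \eqref{eq:hit}, applied to the martingale $\me^{-\varrho t}\zeta_t^m$, gives $\E[\me^{-\varrho\tau^*}]=(\zeta/b)^m$. By independence, and by optional sampling as in \eqref{eq:pv},
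\[
\frac{V_{\mathrm{sc}}}{\pi}=\E\int_0^\infty\me^{-\varrho t}Q_t\diff t
=\frac{\beta\varphi}{P}\cdot\frac{\zeta-z-(1-\ell)b\,(\zeta/b)^m}{\varrho-\mu_\zeta}
-\frac{\Delta}{\varrho}(\zeta/b)^m\ .
\]
Substituting $\zeta-z=-A(\zeta/b)^n$ and $-(1-\ell)b=\theta+A$ gives \eqref{eq:vsc}.
\end{proof}

\section{Agreement with the original statement}
\label{app:match}

Nothing in this appendix is used above. It confirms that Theorem~\ref{thm:main} contains Theorem~2 of BOK.

\medskip
\emph{Formulation.} BOK pose the problem over an infinite horizon, as we do. In their equation~(24) they rewrite it with the reward $G(W_\tau)$ paid at $\tau$. A strategy for that version needs $W_\tau>-\wt{H}$ on $\{\tau<\infty\}$. Continuing it by \eqref{eq:post} gives an admissible strategy with the same payoff, because $B$ starts afresh at $\tau$. Our optimum is such a continuation, so it solves both versions and the values agree.

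Their admissible set is written with $W_t+H>0$ for all $t$. For $\theta\le0$ this follows from \eqref{eq:limits}. For $\theta>0$ it has to be read as \eqref{eq:limits}, since their own rule \eqref{eq:post} can take wealth below $-H$.

\medskip
\emph{Controls.} Their allocation is the share $a_t=\alpha_t/W_t$; the factor $w$ in the denominator of their equation~(39) stands for current wealth. Their functions $b_0$ and $b_1$, evaluated at $(F',(P/\eta)F')$, are by definition the maximiser in \eqref{eq:pre}. In case (ii), $\wt{Z}$ starts at time $\tau^*$ from $w^*+\wt{H}$, which they write as $z^*+\theta$.

\medskip
\emph{Constants.} Their $\wh{\gamma}$ is $-q$, and their $\Gamma$ and $\Phi$ are ours. Their definition of $\varphi$ has a misprint: $-2(\gamma-1)\mu_R$ should be $+2(\gamma-1)\mu_R$. The drift in their equation~(31) uses the correct sign.

They define $-a_0$ as the negative root of
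\[
\tfrac12\kappa^2u(u-1)+(\wh{\delta}-\mu_R)u-\wh{\delta}=-\psi\big(\gamma(1-u)\big)\ .
\]
Hence $n=\gamma(1+a_0)$ and $nq=(1+a_0)(\gamma-1)$, and our $\Lambda$ equals theirs:
\[
\Lambda=\frac{1}{a_0\gamma+\gamma-1}
\left(\frac{(1+a_0)(\gamma-1)}{(\wt{\eta}/\eta)^{\beta\wh{\gamma}}-1}-a_0\right)\ .
\]
For $\theta<0$, substituting $\zeta=\wh{z}^{\,-1/\gamma}/\Phi$ in \eqref{eq:fhat} gives
\[
\wh{f}(\wh{z})=
\begin{cases}
-\wh{z}^{\,q}/(q\Gamma)+\theta\wh{z}\ ,&\wh{z}\le\wh{z}^*\ ,\\
-\wh{z}^{\,q}/(q\Phi)+A_0(\wh{z}/\wh{z}^*)^{-a_0}\ ,&\wh{z}\ge\wh{z}^*\ ,
\end{cases}
\]
where
\[
\wh{z}^*=(\Phi\zeta^*)^{-\gamma}
=\left(-\frac{(a_0\gamma+\gamma-1)(\Gamma-\Phi)}{(1+a_0)(\gamma-1)\Gamma\Phi\theta}\right)^{\gamma}\ ,
\qquad
A_0=-\frac{\theta\,\wh{z}^*}{a_0\gamma+\gamma-1}\ .
\]
This is the function $\wh{f}$ in their theorem.

\end{appendices}

\end{document}
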